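# How fast can we detect that a P-finite sequence is stably positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induction based positivity provers inspect the terms of a P-finite sequence until an induction takes over, and there may be exponentially many such terms. We determine the complexity of positivity for nonsingular balanced recurrences of every fixed order, on inputs that are *stable*: the answer survives a relative error $\varepsilon$ in each step of the recurrence. For order two we give an algorithm that never answers wrongly and, on stable inputs, runs in time polynomial in the input size and $\log(1/\varepsilon)$. For every fixed order from three on, the problem with the promise of stability is coNP-complete. The upper bounds come from a structure theorem. Up to an error $\varepsilon$ per step, every recurrence of fixed order has a piecewise hypergeometric basis of solutions on $[0,N]$, computable in time polynomial in the size of the recurrence, $\log N$ and $\log(1/\varepsilon)$.

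## 1. Introduction

A computer proof that a P-finite sequence is positive usually consists of an induction that works from some index on, and an inspection of the terms before that index. The procedure of Gerhold and Kauers [6] is of this kind. Kauers and Pillwein [11] added a variant based on the hypothesis $f(n+1)\ge\mu f(n)$. They proved that it terminates for generic initial values on balanced recurrences of order two with a unique simple dominant eigenvalue, and on some of order three. Ibrahim and Salvy [10] reached all orders by means of contracted cones. Hagihara and Kawamura [8] treated the other second order recurrences, and Hagihara [7] treated certain third order recurrences with a multiple dominant eigenvalue. Effective asymptotic expansions can take the place of the induction [5].

These results tell us when a proof is found. They leave open whether it can be found quickly. Already for order two and quadratic coefficients, the inductions of [10, 11] may start at an index that is exponential in the size of the input (Example 1). The baby step/giant step method [3] still needs about $\sqrt N$ operations to reach index $N$. Van der Hoeven [9] evaluates sequences at large indices through their behavior at infinity, but when the recurrence is part of the input, the difficulty lies in the long stretch before this behavior sets in. As for lower bounds, the classical hardness result for constant coefficients [1], see also [16], needs unbounded order.

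Our aim is to find the complexity of the problem at each fixed order, for balanced recurrences whose leading and trailing coefficients have no roots in $\mathbb N$. Some further assumption is needed, because even decidability is open at order two [8, 12]. We use a quantitative form of genericity: an input is $\varepsilon$-stable if rounding errors of relative size $\varepsilon$, committed in every step, cannot change the answer. In the setting of [10, 11], every generic sequence without zero terms is stable for some $\varepsilon>0$. We count $\log(1/\varepsilon)$ as part of the input size.

The border lies between orders two and three. At order two, stable inputs are decided in polynomial time by an algorithm that need not be told $\varepsilon$ (Theorem 3). At every fixed order, the problem on stable inputs is in coNP (Theorem 4), and from order three on it is coNP-hard (Theorem 5). At order three, hardness holds for bounded degree, generic initial values, and one characteristic polynomial for which both algorithms of [11] terminate. Unless $\mathrm{NP}=\mathrm{coNP}$, no system of efficiently checkable proofs provides short proofs for all positive sequences in that region.

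Both upper bounds rest on a result that does not mention signs. Up to small errors in each step, every recurrence of fixed order is piecewise hypergeometric with polynomially many pieces (Theorem 1). Its $N$th term can therefore be computed in polynomial time in the sense of backward error, with $N$ written in binary and the recurrence part of the input (Theorem 2).

The local tools are classical. Shearing and block diagonalization belong to the asymptotic theory of linear systems [18], exponentially small remainders are familiar from averaging [14], and slowly varying phases are used in fast solvers for oscillatory differential equations [2]. What we add is a global construction whose cost stays polynomial through arbitrary collisions of eigenvalues. Notions related to stability have been studied for constant coefficients in [4, 15].

## 2. Preliminaries

An *input* consists of a recurrence
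$$p_0(n)f(n)+p_1(n)f(n+1)+\dots+p_r(n)f(n+r)=0$$
with $p_i\in\mathbb Z[x]$, and rational initial values that are not all zero. As in [11], we call $f$ *positive* if $f(n)\ge0$ for all $n\in\mathbb N$, and the recurrence *balanced* if $\deg p_i\le\deg p_0=\deg p_r$ for all $i$. It is *nonsingular* if $p_0p_r$ has no root in $\mathbb N$.

> Outside Section 3, all recurrences are balanced and nonsingular. The order is always fixed, and constants and exponents may depend on it.

The vectors $U_n=(f(n),\dots,f(n+r-1))^T$ satisfy $U_{n+1}=A(n)U_n$ for a companion matrix $A\in\mathbb Q(x)^{r\times r}$. This matrix has an invertible limit $A_\infty$, whose eigenvalues are the *eigenvalues* of the recurrence. We use Euclidean norms.

Polynomials are written densely and numbers in binary. Thus an index $N$ has size about $\log N$, and a tolerance $\varepsilon\in(0,1)$, which we may take to be a power of two, has size about $\log(1/\varepsilon)$. *Few* means polynomially many in the size of the data. A *floating point vector* has the form $2^\nu W$ with $W$ rational and $\nu\in\mathbb Z$ written in binary.

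We use freely that the following take polynomial time: arithmetic with matrices of fixed dimension over $\mathbb Q(i)(x)$, arithmetic with algebraic numbers of bounded degree, approximation of elementary functions, and approximation of polynomial roots [17].

A nonzero Gaussian integer has modulus at least one. Hence the values of a rational function at the integers in $[0,N]$ other than its poles have a computable bound of polynomial length. The same holds on all of $\mathbb N$ if the function has a finite limit. In particular, we can compute an integer $H\ge10$ of polynomial length that exceeds the real roots of $p_0p_r$ and satisfies
$$\|A(n)^{\pm1}\|\le H,\qquad \|A(n)-A_\infty\|\le \frac H{n+1}\qquad(n\in\mathbb N).$$

An *$\varepsilon$-orbit* of a matrix sequence $B$ is a finite or infinite sequence of real vectors with
$$\|V_{n+1}-B(n)V_n\|\le\varepsilon\|V_n\|.$$
Orbits of the input are orbits of $A$ with $V_0=U_0$. An orbit is *nonnegative* if all entries of all its vectors are. The input is **$\varepsilon$-stable** if either all of its infinite $\varepsilon$-orbits are nonnegative or none of them is. Since $(U_n)$ is such an orbit, $f$ is positive in the first case and not in the second.

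**Remark 1.** If $f$ has a negative term, the input is $\varepsilon$-stable for some $\varepsilon>0$, by continuity. The same is true if all $f(n)>0$, there is a unique simple dominant eigenvalue $\lambda$, and the initial values are *generic*, meaning that the direction of $U_n$ tends to the dominant eigenline.

Indeed, then $\lambda>0$, and the ray through $(1,\lambda,\dots,\lambda^{r-1})$ is an attracting fixed point of $A_\infty$. It has a compact neighborhood, among the rays of the open positive orthant, that is mapped into its own interior. This persists for $A(n)$ with $n$ large and under small errors. Continuity takes care of the finitely many earlier steps.

Stability makes it possible to work with a finite horizon. Put
$$N(\tau)=\lceil 2H/\tau\rceil+2\lceil3/\tau\rceil^r .$$

**Lemma 1.** *Let $B(n)=R_nA(n)$, where the $R_n$ are orthogonal and $R_{n+2}=R_n$ for $n\ge H$. Let $0<\tau\le1/(2H)$, and let $V_0\neq0,\dots,V_N$ be a $\tau$-orbit of $B$ with $N\ge N(\tau)$. Then $B$ has an infinite $4H\tau$-orbit that starts at $V_0$ and consists of positive multiples of these vectors.*

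*Proof.* No $V_n$ is zero. At most $(3/\tau)^r$ unit vectors can have mutual distances greater than $\tau$. So there are indices $2H/\tau\le n_1<n_2\le N$ of equal parity whose normalized vectors differ by at most $\tau$. Replace $V_{n_2}$ by the positive multiple of $V_{n_1}$ of the same length, and repeat the segment from $n_1$ to $n_2$ forever, suitably scaled.

The replacement adds a relative error of at most $(H+1)\tau$. Moving a step to a later index of the same parity adds at most $\tau$. The total is at most $(H+3)\tau$. ∎

## 3. A Procedure for Skipping Terms

In this section $A$ is any matrix in $\mathbb Q(i)(x)^{m\times m}$, with $m$ fixed. Intervals $[c,c']$ have endpoints in $\mathbb N$. Their *steps* are the integers $c\le n<c'$, and $A$ is assumed to have no pole at a step. We write $X^+(x)=X(x+1)$ and $\Delta X=X^+-X$.

An *$\varepsilon$-diagonalization* of $A$ on an interval consists of a partition into subintervals and, for each of them, matrices $T,D$ over $\mathbb Q(i)(x)$ with the following properties. The matrix $D$ is diagonal, $T$ is defined and invertible at the integers of the subinterval, and
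$$\|T(n+1)D(n)T(n)^{-1}-A(n)\|\le\varepsilon$$
at its steps. If $A$ is real, we also require that complex conjugation permutes the columns of $T$, and the entries of $D$ in the same way. The approximating system is then real as well.

On a subinterval starting at $c$, the columns of $T(n)D(n-1)\cdots D(c)$ are hypergeometric solutions of the approximating system.

### 3.1 The Local Version

Given an interval $[c,c+h]$ and a scalar or matrix series $q=\sum_j\alpha_j(x-c)^j$, put
$$\|q\|_*=\sum_j\|\alpha_j\|(2h)^j .$$
This norm is submultiplicative, bounds the values of $q$ on the interval, and does not increase when we pass to a subinterval. Let $[q]_k$ be the part of $q$ of degree less than $k$. Then
$$\|q(n)-[q]_k(n)\|\le2^{-k}\|q\|_*\qquad(c\le n\le c+h).\tag{1}$$
On polynomials of degree at most $k\le h$, the derivative $\partial$ has operator norm at most $k/(2h)$. Since $\Delta=\exp(\partial)-1$, such polynomials satisfy
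$$\|\Delta X\|_*\le\frac kh\,\|X\|_*.\tag{2}$$

**Lemma 2.** *Fix $\kappa\in(0,1)$. Given an interval and a list of nonzero rational functions, we can cut the interval in polynomial time into few pieces $[c,c+h]$, such that on each piece either $h=1$, or every $q$ in the list satisfies $q(c)\ne0,\infty$ and $\|q/q(c)-1\|_*\le\kappa$.*

*Proof.* Let $Z$ be the multiset of all zeros and poles. We may assume $\ell=|Z|\ge1$. Let $d(c)$ be the distance from $c$ to $Z$. The quotient $q/q(c)$ is a product of at most $\ell$ factors $\bigl(1-\frac{x-c}{\zeta-c}\bigr)^{\pm1}$ with $\zeta\in Z$. For $h\le\kappa d(c)/(8\ell)$ we therefore have
$$\|q/q(c)-1\|_*\le(1-2h/d(c))^{-\ell}-1\le\kappa .$$
Proceed from left to right. At the point $c$, compute $\tilde d\in[d(c)-1,d(c)]$ and take $h=\max(1,\lfloor\kappa\tilde d/(8\ell)\rfloor)$. Shorten the last piece if necessary.

For each $\zeta\in Z$ and $j\ge0$, only $O(\ell)$ left endpoints satisfy $2^j\le d(c)=|c-\zeta|<2^{j+1}$. Only few values of $j$ occur, and at most $2\ell$ endpoints have $d(c)<1$. ∎

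The next lemma treats two opposite situations. In the first, the solutions move apart quickly compared with the length of the interval. In the second, they hardly move at all.

**Lemma 3.** *There is a rational $\kappa\in(0,1)$, depending only on $m$, such that the following holds on every interval $[c,c+h]$. Let $B$ be a matrix over $\mathbb Q(i)(x)$ with $\|B\|_*\le2m$, let $\mu>0$ be rational, and let $k\ge1$. Assume one of these conditions.*

*(a) $\|B-B(c)\|_*\le\kappa$, the matrix $B(c)$ has two eigenvalues at distance at least $1/(2m)$, and $k\le\kappa h\min(1,\mu)$.*

*(b) $k\le h\le1/(18m\mu)$.*

*Then, in time polynomial in $k$ and the size of the data, we can compute polynomial matrices $T,A'$ over $\mathbb Q(i)$ such that $T$ is invertible on the interval and, at all its steps,*
$$\|T(n+1)A'(n)T(n)^{-1}-(I+\mu B(n))\|=O\bigl((1+\mu)2^{-k}\bigr).$$
*In case (a), $A'$ is block diagonal with two smaller blocks. In case (b), $A'=I$. If $B$ is real, then either $T,A'$ are real, or conjugation exchanges the two blocks of $A'$ and the corresponding columns of $T$.*

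*Proof.* (a) Join two eigenvalues of $B(c)$ if their distance is less than $1/(2m^2)$. The resulting graph is disconnected, so the spectrum splits into two groups at distance at least $1/(2m^2)$. For real $B$, take as first group a component together with its conjugate. If this is the whole spectrum, take these two components as the groups.

By Cramer's rule, the resolvent is $O(1)$ at distance $1/(6m^2)$ from the spectrum. Hence the two spectral projectors are $O(1)$. Orthonormal bases of their images, chosen real or conjugate if $B$ is real, form a matrix $T_0$ with $\|T_0^{\pm1}\|=O(1)$ and
$$T_0^{-1}BT_0=B_0+E,$$
where $B_0$ is constant and block diagonal and $\|E\|_*=O(\kappa)$.

We look for $X$ with zero diagonal blocks and a block diagonal $Y$ such that
$$\bigl(I+\mu(B_0+E)\bigr)(I+X)=(I+X^+)\bigl(I+\mu(B_0+Y)\bigr).$$
After division by $\mu$, this reads
$$Y+XB_0-B_0X=E+EX-X^+Y-(\Delta X)(B_0+\mu^{-1}I).\tag{3}$$
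On matrices with zero diagonal blocks, the map $X\mapsto XB_0-B_0X$ has bounded norm, and its eigenvalues have modulus at least $1/(2m^2)$. So the left side of (3) is a linear isomorphism in $(X,Y)$ whose inverse is $O(1)$. It acts on polynomials coefficient by coefficient.

Restrict $X,Y$ to polynomials of degree less than $k$, and apply $[\,\cdot\,]_k$ to the right side. By (2), its last term has norm $O(\kappa)\|X\|_*$. On the ball $\|X\|_*,\|Y\|_*\le\sqrt\kappa$, the right side therefore has norm $O(\kappa)$ and Lipschitz constant $O(\sqrt\kappa)$. For small $\kappa$, the truncated equation is the fixed point equation of a contraction of this ball with factor $1/2$. By (1), its solution satisfies (3) on the interval up to $O(2^{-k})$. Take
$$T=T_0(I+X),\qquad A'=I+\mu(B_0+Y).$$

The entries of $T_0$ can be taken algebraic of bounded degree. In the variable $(x-c)/(2h)$, it suffices to carry out $O(k)$ iterations with $O(k)$ bits per coefficient, and to round $T$ and $B_0+Y$ accordingly. The iteration respects complex conjugation, and we round so as to preserve this symmetry.

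(b) Write $\Delta=\partial G$ with $G=\sum_{j\ge0}\partial^j/(j+1)!$. On polynomials of degree at most $k$, we have $\|G-1\|\le1/3$. Integration from $c$ has norm at most $2h$. Hence $\Sigma=G^{-1}\int_c$ is a right inverse of $\Delta$ on polynomials of degree less than $k$, and its norm is at most $3h$.

The map $T\mapsto I+\Sigma[\mu BT]_k$ is thus a contraction with factor $1/3$. Its fixed point can be found by linear algebra and satisfies $\|T-I\|_*\le1/2$. Moreover
$$T^+-(I+\mu B)T=[\mu BT]_k-\mu BT,$$
and (1) gives the claim. ∎

### 3.2 The Global Version

Lemma 3 does not cover matrices whose eigenvalues are close together compared with their norm. A change of variables removes this case.

**Algorithm 1.**
*Input:* A matrix $A\in\mathbb Q(i)(x)^{m\times m}$, an interval, and $\varepsilon>0$.
*Output:* An $\varepsilon$-diagonalization of $A$ on the interval.

1. If $m=1$, return $T=1$ and $D=A$.
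2. Reduce to a matrix $I+C$, where $C$ is a companion matrix with last row $(-q_0,\dots,-q_{m-2},0)$.
3. Cut the interval by Lemma 2, applied to the nonzero $q_j$ with the constant $\kappa/m$, where $\kappa$ is from Lemma 3.
4. On each piece of length $h>1$, rescale $I+C$ to $I+\mu B$ and choose a precision $k$.
5. If $k\le\kappa h\min(1,\mu)$, apply Lemma 3(a) and treat the two blocks recursively.
6. Otherwise, cut the piece into single steps and intervals to which Lemma 3(b) applies.

The details of the steps are given in the proof.

**Theorem 1.** *For every fixed $m$, Algorithm 1 computes an $\varepsilon$-diagonalization of $A$ on a subinterval of $[0,N]$ in time polynomial in the size of $A$, $\log N$ and $\log(1/\varepsilon)$.*

*Proof.* We begin with two observations. A single step $n$ can always be handled directly: take $D=I$ and let $T$ interpolate linearly between $T(n)=I$ and an invertible matrix $T(n+1)$ close to $A(n)$.

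Next, suppose that $A$ is within $\varepsilon/2$ of $\lambda\,T^+A'T^{-1}$, where $\lambda$ is a scalar, and that $|\lambda|$ and $\|T^{\pm1}\|$ are at most $\Lambda$ at the relevant integers. Then an $\varepsilon/(2\Lambda^3)$-diagonalization of $A'$ yields an $\varepsilon$-diagonalization of $A$. The few steps affected by an integer pole of $T^{\pm1}$ or $\lambda^{\pm1}$ are treated as single steps. Elsewhere $\Lambda$ has polynomial length. So such a reduction increases the size of the problem only polynomially.

*Step 2.* After adding a small multiple of $I$, we have $\det A\ne0$ in $\mathbb Q(i)(x)$. Choose an integer $n_0$ such that $A(n_0),\dots,A(n_0+m-2)$ are defined and invertible. For a polynomial row vector $w$, let $P$ be the matrix with rows
$$w(x+j)A(x+j-1)\cdots A(x)\qquad(0\le j<m).$$
By interpolation, choose $w$ of degree less than $m$ with $P(n_0)=I$. Then $P^+AP^{-1}$ is the companion matrix of a scalar recurrence
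$$g(n+m)+a_{m-1}(n)g(n+m-1)+\dots+a_0(n)g(n)=0 .$$
If $a_{m-1}$ is the zero function, replace it by a small constant.

Define $\lambda$ by $\lambda(x+m-1)=-a_{m-1}(x)/m$, and substitute $g(n)=y(n)\prod_{j<n}\lambda(j)$. This is a reduction of the above kind, with $T=\operatorname{diag}(1,\lambda,\lambda\lambda^+,\dots)$. In the monic recurrence for $y$, the coefficient of $y(n+m-1)$ is $-m$. So this recurrence has the form
$$\Delta^my+q_{m-2}\Delta^{m-2}y+\dots+q_0y=0 .$$
In the coordinates $(y,\Delta y,\dots,\Delta^{m-1}y)$ its matrix is $I+C$. All these transformations are real if $A$ is.

*Step 4.* On a piece $[c,c+h]$, let $\mu$ be the power of two with
$$\mu/2<\max_j|q_j(c)|^{1/(m-j)}\le\mu .$$
If all $q_j$ are zero, take $\mu=1/h$, which leads to Step 6. Conjugation by $\operatorname{diag}(1,\mu,\dots,\mu^{m-1})$ turns $I+C$ into $I+\mu B$, where $B$ is the companion matrix with coefficients $q_j/\mu^{m-j}$. By Step 3,
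$$\|B\|_*\le2m,\qquad\|B-B(c)\|_*\le\kappa .$$
Choose $k$ so that the error in Lemma 3 is at most half the current tolerance. Neither $\mu$ nor the partition depends on $k$, so $k$ is polynomially bounded.

*Step 5.* Let $\varrho$ be the spectral radius of $B(c)$. Vieta's formulas give $|q_j(c)|/\mu^{m-j}\le(m\varrho)^{m-j}$, hence $\varrho>1/(2m)$. The eigenvalues have sum zero, so two of them have distance at least $\varrho$. Thus Lemma 3(a) applies. Diagonalizations of the two blocks are combined on the common refinement of their partitions. If the blocks are conjugate, we treat one and conjugate the result.

*Step 6.* Here $h\min(1,\mu)<k/\kappa$. Put $h_0=\lfloor1/(18m\mu)\rfloor$. If $h_0<k$, then $\mu>1/(18mk)$, so $h=O(k^2)$ and we use single steps. Otherwise $\mu<1$, and the piece consists of $O(k)$ intervals of length $h_0$ and one shorter interval. Lemma 3(b) applies to those of length at least $k$. An interval shorter than $k$ is cut into single steps.

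In polynomial time we have reduced the problem to few problems of polynomial size and smaller dimension. The theorem follows by induction on $m$. ∎

### 3.3 Evaluation

**Lemma 4.** *If $q\in\mathbb Q(i)(x)$ has no zero or pole at the steps of an interval, then a logarithm of the product of the $q(n)$ over these steps can be computed to any given absolute error in polynomial time. If $|\operatorname{Arg}q(n)|\le2\pi/3$ throughout, we obtain the sum of the principal logarithms.*

*Proof.* Apply Lemma 2 with $\kappa=1/2$. On a piece with $h>1$, the series $\log(q/q(c))$ has norm at most $\log2$. By (1), truncating it at degree $k$ changes its sum over the steps by at most $h2^{-k}$. Sum the truncation exactly and add $h\operatorname{Log}q(c)$. The last claim holds because $|\operatorname{Arg}(q(n)/q(c))|\le\pi/6$. ∎

**Theorem 2.** *For every fixed $m$ there is a polynomial time algorithm with the following property. It takes $A\in\mathbb Q(x)^{m\times m}$ without poles at $0,\dots,N-1$, a floating point vector $V_0$, a tolerance $\varepsilon$, and indices $n\le N$ in binary. It returns a floating point vector $V_n$, and the outputs for $n=0,\dots,N$ together form an $\varepsilon$-orbit of $A$.*

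*Proof.* Compute an $\varepsilon/4$-diagonalization on $[0,N]$ and a bound $K\ge1$ for $\|A(n)\|$. On a piece $[c,c']$ for which $V_c$ is known, the real vectors
$$W_n=T(n)\,D(n-1)\cdots D(c)\,T(c)^{-1}V_c\qquad(c\le n\le c')\tag{4}$$
form an $\varepsilon/4$-orbit. A diagonal product that vanishes is recognized from the integer roots of the entries of $D$. The other products are given by Lemma 4 to any relative precision. Since $\|T(n)^{\pm1}\|$ has a bound of polynomial length, $W_n$ can be computed to any relative precision in norm.

Let $V_n$ be a real approximation of $W_n$ with relative error at most $\varepsilon/(8K)$. Then
$$\|V_{n+1}-A(n)V_n\|\le\Bigl(\frac\varepsilon4+\frac{(2K+1)\varepsilon}{8K}\Bigr)\|W_n\|\le\varepsilon\|V_n\|.$$
To reach a given index, we only need to compute the endpoints of the few pieces before it. ∎

The same estimate holds if we round only at the endpoints of the pieces and keep the vectors (4) in between. We call this the *piecewise hypergeometric orbit*.

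**Remark 2.** Theorem 2 bounds the backward error. Let $(U_n)$ be the exact orbit with $U_0=V_0$, and suppose that
$$\|A(n'-1)\cdots A(n+1)\|\,\|U_n\|\le L\|U_{n'}\|\qquad(n<n'\le N).$$
Summing the propagated errors gives $\|V_n-U_n\|\le((1+L\varepsilon)^n-1)\|U_n\|$. Given such a bound $L$, we obtain $U_N$ itself to $k$ bits in norm, in time polynomial in the size of the data, $k$ and $\log L$.

## 4. Tractable and Intractable Cases

### 4.1 Order One

Here stability is not needed. The sequence is positive if and only if $f(0)>0$ and $-p_0(n)/p_1(n)>0$ for all $n\in\mathbb N$. It suffices to test $n=0$ and the natural numbers adjacent to the real roots of $p_0p_1$, which takes polynomial time.

### 4.2 Order Two

Write the recurrence as
$$f(n+2)=a(n)f(n+1)-b(n)f(n),$$
so that $\det A(n)=b(n)$. In the manner of Sturm and Prüfer, we enclose the polar angle of $U_n$ between the angles of two orbits that are turned slightly in opposite directions at every step.

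The matrix $A(n)$ maps the closed first quadrant into the closed right half plane. Its action on polar angles lifts to a monotone map $\Phi_n\colon\mathbb R\to\mathbb R$ with
$$\Phi_n(0)=-\tfrac\pi2\operatorname{sgn}b(n),\qquad\Phi_n(\tfrac\pi2)=\arctan a(n).\tag{5}$$
This map is increasing if and only if $b(n)>0$, and $H^{-2}\le|\Phi_n'|\le H^2$.

Put $\sigma_n=\operatorname{sgn}\bigl(b(0)\cdots b(n-1)\bigr)$. At time $n$ we describe an angle $\vartheta$ by the coordinate $t=\sigma_n(\vartheta-\pi/4)$. The quadrant becomes $J=[-\pi/4,\pi/4]$, and $\Phi_n$ becomes an *increasing* map $F_n$. Suppose $U_0$ is nonnegative, let $t_0\in J$ be its coordinate, and put $t_{n+1}=F_n(t_n)$. Then $f$ is positive if and only if all $t_n$ lie in $J$.

The algorithm works in rounds $j=1,2,\dots$. In round $j$ we put
$$\omega=2^{-j}H^{-5},\qquad\eta=2\arctan(H^{-5}\omega/2),\qquad\tau=H^{-10}\omega,\qquad N=N(\tau).$$
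The rotation $R$ by the angle $\eta$ has rational entries. Let
$$A^\pm(n)=R^{\pm\sigma_{n+1}}A(n).$$
Call a vector $V$ *almost nonnegative* if its entries are at least $-\tau\|V\|$. Its coordinate is then within $2\tau$ of $J$. An *exit* of an orbit $V_c,V_{c+1},\dots$ is an index $n^*>c$ such that $V_{n^*}$ has a negative entry and all earlier vectors are almost nonnegative.

**Lemma 5.** *Suppose $b$ has constant sign on the steps of $[c,c']$, and let $V_c\ne0$ be an almost nonnegative floating point vector. For either choice of sign, there is a $\tau$-orbit $V_c,\dots,V_{c'}$ of $A^\pm$ for which we can, in polynomial time, either find an exit together with a negative entry, or confirm that all vectors are almost nonnegative and return $V_{c'}$ as a floating point vector.*

*Proof.* On the interval, $\sigma_n$ has period two. So $A^\pm(n+1)A^\pm(n)$ is a rational matrix in $l$ for $n=c+2l$. Take its piecewise hypergeometric orbit with tolerance $\tau/H$, and fill in the other vectors by applying $A^\pm(n)$. Round $V_{c'}$ if necessary and test it directly.

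The remaining indices form few arithmetic progressions. By (4), each entry of $V_n$ is, on each progression, a sum $g=g_1+g_2$ of hypergeometric terms that are both real or conjugate. Moreover $|g_1|+|g_2|\le\Lambda\|V_n\|$ for some computable $\Lambda\ge1$ of polynomial length. After isolating few indices, we may assume that each $g_i$ either vanishes identically or has a finite nonzero quotient $q_i$ of consecutive terms. Put $\tau'=\tau/\Lambda$.

*Real terms.* By cutting at real roots and doubling the step of the progression, we arrange that $g_1$ and $g_2$ have constant signs. If neither vanishes, we also cut at the sign changes of $q_1-q_2$. Then $g/(|g_1|+|g_2|)$ is monotone, unless both terms vanish and there is nothing to do. By Lemma 4, we can label any given index *good*, only if this quotient is at least $-\tau'$, or else *bad*, only if it is negative.

If the first index is bad, report it. If the first and the last index are good, the lower bound $-\tau'$ holds throughout. Otherwise, bisection finds a good index followed by a bad one, which we report. By monotonicity, the lower bound holds at all earlier indices.

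*Conjugate terms.* Cut the progression so that $|\operatorname{Arg}q_1|\le2\pi/3$ holds everywhere or nowhere on each part. In the second case double the step, after which it holds everywhere. Cut again so that $\operatorname{Im}q_1$ has constant sign. Now $g/(|g_1|+|g_2|)=\cos\phi$, where $\phi$ starts in $[-\pi,\pi]$, is monotone, moves by at most $2\pi/3$ per step, and is computable by Lemma 4.

Label an index good only if $|\phi|\le\pi/2+\tau'$, and bad only if $|\phi|>\pi/2$. Search as before. A reported index satisfies $\pi/2<|\phi|<3\pi/2$, so $g<0$ there.

The least index reported for any entry and any progression is an exit. If none is reported, all vectors are almost nonnegative. ∎

Consider a step of a $4H\tau$-orbit of $A^\pm$ that starts at an almost nonnegative vector. The error changes the angle by at most $8H^2\tau\le\eta/2$. By (5), the new lifted angle lies in $[-2,2]$, so it is the principal polar angle. The coordinates $t_n^\pm$ of such orbits therefore satisfy
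$$\eta/2\le\pm\bigl(t^\pm_{n+1}-F_n(t_n^\pm)\bigr)\le2\eta.\tag{6}$$

We call an exit *high* if its coordinate exceeds $\pi/4$, and *low* if it is less than $-\pi/4$. We can tell which case occurs. A negative second entry means $\vartheta<0$. A negative first entry means $\pi/2<|\vartheta|\le2$, and then a rough approximation gives the sign of $\vartheta$.

Finally, cut $[0,N]$ into few intervals on whose steps the sign of $b(n)$ and the truth value of $a(n)\ge\omega$ are constant. Split off the first step of each as an interval of its own. We call the resulting intervals *blocks*.

**Algorithm 2.**
*Input:* A nonsingular balanced recurrence of order two and initial values.
*Output:* True if $f$ is positive, False if it is not. There may be no output if the input is not $\varepsilon$-stable for any $\varepsilon>0$.

1. If $U_0$ has a negative entry, return False.
2. For $j=1,2,\dots$, carry out Steps 3 to 6.
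3. Starting at $U_0$, follow a $\tau$-orbit $V^+$ of $A^+$ and a $\tau$-orbit $V^-$ of $A^-$ through the blocks, using Lemma 5.
4. If a low exit of $V^+$ or a high exit of $V^-$ is found, return False.
5. After a high exit of $V^+$, restart it at the end of the current block with $t^+=\pi/4$. After a low exit of $V^-$, restart it there with $t^-=-\pi/4$.
6. If both orbits reach $N$ and no exit was found in this round, return True.

**Theorem 3.** *Every answer of Algorithm 2 is correct. If the input is $\varepsilon$-stable, the algorithm terminates in time polynomial in the size of the input and $\log(1/\varepsilon)$.*

*Proof.* Suppose $f$ is positive, so that all $t_n\in J$. The inequalities $t_n^-\le t_n\le t_n^+$ hold at the start and at each restart. They propagate by (6), because $F_n$ is increasing. So Step 4 never returns False.

Suppose Step 6 returns True. By Lemma 1, there are infinite $4H\tau$-orbits of $A^+$ and $A^-$ that start at $U_0$ and are almost nonnegative throughout. For these, (6) gives by induction
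$$t_n^-+\eta/2\le t_n\le t_n^+-\eta/2\qquad(n\ge1).$$
Since $2\tau<\eta/2$, all $t_n$ lie in $J$. This proves correctness.

Round $j$ takes time polynomial in $j$ and the size of the input. It remains to show that the input is not $2^{-j}$-stable if this round gives no answer. In that case an exit was found. The orbit leading to the first exit, continued exactly, is a $2^{-j}$-orbit of the input with a negative entry. We shall also construct a nonnegative one.

We claim that after a high exit at $n^*$ in a block $[c,c']$,
$$F_n(\pi/4)\ge\pi/4-\omega\qquad(n^*\le n<c'),\tag{7}$$
and symmetrically after a low exit. We may assume that the block has more than one step. By (5), there are three cases.

* If $b>0$, then the angle at the exit is at most $\arctan H+2\tau H^2+2\eta<\pi/2$. So the exit is across $\vartheta=0$. The sign $\sigma_n$ is constant on the block and $\Phi_n(0)=-\pi/2$, which gives (7).
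* If $b<0$ and $a<\omega$, then $\sigma_n$ alternates, $\Phi_n(0)=\pi/2$, and $\Phi_n(\pi/2)<\omega$. This gives (7) as well.
* If $b<0$ and $a\ge\omega$, then the step before the block is of the same kind. After any such step the angle is at least $\omega/2$, even if a restart occurs. After the next one it is therefore at most $\pi/2-\omega/(2H^2)+2\eta<\pi/2$. So the block has no exit.

Let $s_n^\pm$ be the point of $J$ nearest to $t_n^\pm$, and put $s_n^\pm=\pm\pi/4$ from an exit to the end of its block. By (6), (7) and the bound on $\Phi_n'$, we have for all $n<N$
$$s_{n+1}^+\le F_n(s_n^+)+2\omega,\qquad s_{n+1}^-\ge F_n(s_n^-)-2\omega .$$
Define $I_0=\{t_0\}$ and $I_{n+1}=J\cap\bigl(F_n(I_n)+[-2\omega,2\omega]\bigr)$. By induction, $I_n$ is a nonempty closed interval with $\max I_n\ge s_n^+$ and $\min I_n\le s_n^-$. Indeed, the interval that is intersected with $J$ has maximum at least $s^+_{n+1}\ge-\pi/4$ and minimum at most $s^-_{n+1}\le\pi/4$.

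Since $I_N\ne\emptyset$, rotations by at most $2\omega$ after each step suffice to keep the orbit of $U_0$ in the quadrant up to time $N$. This is a nonnegative $2H\omega$-orbit. Lemma 1 turns it into an infinite nonnegative $8H^2\omega$-orbit, and $8H^2\omega\le2^{-j}$. ∎

**Example 1.** For a large integer $M$, let $f(0)=1$, $f(1)=2$, $b=1$ and
$$a(n)=2+\frac{(n-M)^2-1}{(n-M)^2+M^4}.$$
The eigenvalues are $(3\pm\sqrt5)/2$. Let $\rho_n$ be the ratio of the second to the first entry along an $\varepsilon$-orbit. As long as $1\le\rho_n\le4$, we have $\rho_{n+1}=a(n)-1/\rho_n+O(\varepsilon)$. If $\varepsilon$ is a small constant times $M^{-4}$, induction gives $\rho_n\ge1+1/(2n+2)$ for $n\le M+2$, and $\rho_n\ge1$ afterwards. So the input is positive, generic and $\varepsilon$-stable, and Algorithm 2 takes time polynomial in $\log M$.

The matrix $A(M)$ has nonreal eigenvalues and leaves no proper cone invariant. The variant of Kauers and Pillwein and the cone method of [10] therefore both inspect at least $M$ terms.

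In some situations the stability assumption disappears from the statement.

**Corollary 1.** *Consider a nonsingular balanced recurrence of order two with $b(n)>0$ for all $n$. For real $s$, define $f_s$ by $f_s(0)=0$, $f_s(1)=1$ and*
$$f_s(n+2)=(s+a(n))f_s(n+1)-b(n)f_s(n).$$
*Then $f_s$ is positive exactly for $s$ in a ray $[s^*,\infty)$, and $s^*$ can be computed to $k$ bits after the binary point in time polynomial in $k$ and the size of the recurrence.*

The number $s^*$ is the right end of the support of the measure for which the polynomials $s\mapsto f_s(n+1)$ are orthogonal.

*Proof.* Positivity fails for $s<-H$. It holds for $s\ge2H+1$, where $f_s$ is increasing. Let $|s|\le3H$, let $\varepsilon$ be less than a suitable power of $1/H$, and define $\rho_n$ as in Example 1, with $\rho_0=\infty$.

Since $b(n)\ge1/H$, every infinite nonnegative $\varepsilon$-orbit has $\rho_n\ge1/(8H^2)$. Conversely, if a nonnegative vector satisfies this bound, then the next vector has a positive first entry and
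$$|\rho_{n+1}-(s+a(n)-b(n)/\rho_n)|\le K\varepsilon,\qquad K=H^{O(1)}.$$
The expression in parentheses increases with $s$ and $\rho_n$. So if one infinite $\varepsilon$-orbit for $s$ is nonnegative, then all $\varepsilon$-orbits for $s'\in[s+2K\varepsilon,3H]$ are.

For $\varepsilon=0$ this shows that the positive parameters form a ray, which is closed by continuity. For $\varepsilon>0$ it shows that the input is $\varepsilon$-stable whenever $|s-s^*|>2K\varepsilon$. Given an interval containing $s^*$, run Algorithm 2 in parallel on its two trisection points. One of them is at least a sixth of the length away from $s^*$, and the first answer shortens the interval by at least a third. ∎

### 4.3 Order Three and Higher

At higher order, Theorem 2 still lets us inspect any single index.

**Theorem 4.** *For every fixed order, positivity of $\varepsilon$-stable inputs is in coNP. That is, there is a polynomial time test that takes an input, $\varepsilon$, and an index $n$ of polynomial length, such that an $\varepsilon$-stable input fails to be positive if and only if the test accepts some $n$.*

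*Proof.* Put $\tau=\varepsilon/(4H)$ and $N=N(\tau)$. Let $V_0,\dots,V_N$ be the $\tau$-orbit of the input given by Theorem 2. The test accepts $n\le N$ if $V_n$ has a negative entry.

If it accepts some $n$, exact continuation gives an infinite $\varepsilon$-orbit that is not nonnegative. If it accepts none, Lemma 1 gives an infinite nonnegative $\varepsilon$-orbit. By stability, the exact orbit behaves in the same way in each case. ∎

At order two we could find the right index by bisection. With a third solution available, an oscillation can be compared with a constant, and the search becomes hard.

**Theorem 5.** *For every fixed order $r\ge3$, positivity of $\varepsilon$-stable inputs, with $\varepsilon$ given in binary, is coNP-hard. This remains true for recurrences of bounded degree, with fixed eigenvalues and generic initial values. For $r=3$ the characteristic polynomial can be taken to be $(x-1)(x^2+\frac12x+\frac18)$.*

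In the notation of [11], this polynomial corresponds to $(u,v)=(\frac12,\frac18)$. Both algorithms of that paper are shown there to terminate on such inputs.

*Proof.* Manders and Adleman [13] proved that the following problem is NP-complete: given positive integers $\alpha,\beta,\gamma$, is there an integer $n$ with
$$0\le n\le\gamma,\qquad n^2\equiv\alpha\pmod\beta\,?\tag{8}$$
Replacing $(\alpha,\beta,\gamma)$ by $(w^2\alpha,w^2\beta,w\gamma)$ does not change the answer, because every new solution is divisible by $w$. Taking for $w$ a large constant times $\gamma^2$, we may assume that $\beta$ is large and $\gamma\le\beta^{3/4}$.

*The recurrence.* Put $\delta=\beta^{-3}$. Let $\varpi$ be a rational number within $\beta^{-6}$ of $2\pi$, and let $P$ be the Taylor polynomial of $\exp$ of degree 23. Define
$$\theta=\frac{\varpi(2x+1)}\beta,\qquad G=\frac{P(i\theta/2)}{P(-i\theta/2)},\qquad s=\frac{x^{48}}{x^{48}+\beta^{42}},$$
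$$\lambda=(1-s)(1-\delta)\,G+s\,\frac{i-1}4 .$$
On the real line $|G|=1$, so $|\lambda|\le1-\delta$ there. Moreover $\lambda(\infty)=(i-1)/4$. For $0\le x\le\gamma+1$ we have $\theta=O(\beta^{-1/4})$ and $s=O(\beta^{-6})$. Hence
$$\lambda(n)=(1-\delta)\exp\frac{2\pi i(2n+1)}\beta+O(\beta^{-6})\qquad(0\le n\le\gamma).\tag{9}$$

Let $\lambda_1=1$, $\lambda_2=\lambda$, $\lambda_3=\bar\lambda$, and $\lambda_l=1/l$ for $4\le l\le r$. Put $D=\operatorname{diag}(\lambda_l)$, and let $T$ have the columns $(1,\lambda_l,\lambda_l\lambda_l^+,\dots)^T$. Then $T(\infty)$ is an invertible Vandermonde matrix, so $\det(TD)$ is a nonzero rational function of bounded degree.

Replace $x$ by $x+\xi$ throughout, for a rational $\xi\in[0,\beta^{-6}]$. This preserves (9). Each zero of $\det(TD)$ becomes an integer for at most one such $\xi$. After a bounded number of trials, $T(n)$ and $D(n)$ are therefore invertible for all $n\in\mathbb N$.

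Now $A=T^+DT^{-1}$ is a real companion matrix. It belongs to a nonsingular balanced recurrence of bounded degree with eigenvalues $\lambda_l(\infty)$.

*The solution.* Choose $z(0)\in\mathbb Q(i)$ within $\beta^{-6}$ of $(1-\delta)^{-\gamma-1/2}\exp(-2\pi i\alpha/\beta)$, and put
$$z(n+1)=\lambda(n)z(n),\qquad f(n)=1-\operatorname{Re}z(n).$$
Then $f$ solves the recurrence and has rational initial values. It is generic because $f(n)\to1$. By (9), for $n\le\gamma+1$,
$$z(n)=(1-\delta)^{n-\gamma-1/2}\exp\frac{2\pi i(n^2-\alpha)}\beta+O(\beta^{-5}).$$
There are three kinds of indices.

* If $n$ satisfies (8), the exponential is $1$ and the amplitude is at least $1+\delta/2$. So $f(n)\le-\delta/3$.
* If $n\le\gamma$ does not satisfy (8), the real part of the exponential is at most $1-8\beta^{-2}$ and the amplitude is at most $1+2\beta^{-2}$. So $f(n)\ge\beta^{-2}$.
* If $n>\gamma$, then $|z(n)|\le|z(\gamma+1)|\le1-\delta/3$. So $f(n)\ge\delta/3$.

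Thus $f$ is positive if and only if (8) has no solution, and $|f(n)|\ge\delta/3$ for all $n$.

*Stability.* Compute a bound $\Lambda\ge1$ of polynomial length for $\|T(n)^{\pm1}\|$ on $\mathbb N$, and choose $\varepsilon\le\delta^3/\Lambda^3$ of polynomial length. For an $\varepsilon$-orbit of the input, write $T(n)^{-1}V_n=u_n\cdot(1,\zeta_n)$ with $u_n\in\mathbb R$ and $\zeta_n\in\mathbb C^{r-1}$. The exact orbit has $u_n=1$ and $\|\zeta_n\|\le1$.

As long as $u_n>0$ and $\|\zeta_n\|\le2$, we get $u_{n+1}>0$ and
$$\zeta_{n+1}=\operatorname{diag}(\lambda_2(n),\dots,\lambda_r(n))\,\zeta_n+O(\Lambda^2\varepsilon).$$
The diagonal matrix has norm at most $1-\delta$. By induction, $\zeta_n$ stays within $O(\Lambda^2\varepsilon/\delta)$ of its exact value for all $n$. Consequently
$$\|V_n/u_n-U_n\|=O(\delta^2)<\delta/3 .$$
Every entry of $V_n$ thus has the same sign as the corresponding entry of $U_n$, and the input is $\varepsilon$-stable. The whole construction takes polynomial time. ∎

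Theorems 4 and 5 together give coNP-completeness on stable inputs for every fixed $r\ge3$. Two questions remain. The exponent in Theorem 1 grows with the order, and we do not know whether the running time can be made polynomial in the order as well. Also, our upper bounds say nothing about inputs that are not stable for any $\varepsilon$, such as the positive nongeneric solutions discussed in [11].

## References

[1] V. D. Blondel and N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra Appl.* 351–352, 2002.

[2] J. Bremer. On the numerical solution of second order ordinary differential equations in the high-frequency regime. *Appl. Comput. Harmon. Anal.* 44, 2018.

[3] D. V. Chudnovsky and G. V. Chudnovsky. Approximations and complex multiplication according to Ramanujan. In *Ramanujan Revisited*, Academic Press, 1988.

[4] J. D'Costa, T. Karimov, R. Majumdar, J. Ouaknine, M. Salamati, S. Soudjani, and J. Worrell. The pseudo-Skolem problem is decidable. In *Proc. MFCS*, 2021.

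[5] R. Dong, S. Melczer, and M. Mezzarobba. Computing error bounds for asymptotic expansions of regular P-recursive sequences. arXiv:2212.11742.

[6] S. Gerhold and M. Kauers. A procedure for proving special function inequalities involving a discrete parameter. In *Proc. ISSAC*, 2005.

[7] F. Hagihara. Positivity proofs for third-order holonomic sequences via differences scaled by rational functions. arXiv:2611.10920.

[8] F. Hagihara and A. Kawamura. The ultimate signs of second-order holonomic sequences. In *Proc. ICALP*, 2025. arXiv:2506.14751.

[9] J. van der Hoeven. Fuchsian holonomic sequences. Preprint, 2021.

[10] A. Ibrahim and B. Salvy. Positivity proofs for linear recurrences through contracted cones. arXiv:2412.08576.

[11] M. Kauers and V. Pillwein. When can we detect that a P-finite sequence is positive? In *Proc. ISSAC*, 195–201, 2010. arXiv:1005.0600.

[12] G. Kenison, O. Klurman, E. Lefaucheux, F. Luca, P. Moree, J. Ouaknine, M. A. Whiteland, and J. Worrell. On positivity and minimality for second-order holonomic sequences. In *Proc. MFCS*, 2021. arXiv:2007.12282.

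[13] K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16, 1978.

[14] A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 1984.

[15] E. Neumann. Decision problems for linear recurrences involving arbitrary real numbers. arXiv:2008.00583.

[16] J. Ouaknine and J. Worrell. Positivity problems for low-order linear recurrence sequences. In *Proc. SODA*, 2014.

[17] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33, 2002.

[18] W. Wasow. *Asymptotic Expansions for Ordinary Differential Equations*. Interscience, 1965.
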